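# Injective multiset embeddings with logarithmically many projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to feed a multiset of $n$ points of $\mathbb R^d$ to a learning algorithm is to project it on $D$ fixed directions and sort each projection. For $d\ge3$, the smallest $D$ for which no two multisets are confused was only known to lie between about $d\log n$ and $dn$. We prove that $O((d+\log\log n)\log n)$ generic directions suffice. The answer is therefore $\Theta(d\log n)$ whenever $d\ge\log\log n$. The proof splits the directions into blocks and lets the blocks vote on which points must coincide. The same bound makes the sliced Wasserstein distance with fixed directions a metric on measures with $n$ atoms, and it gives the order of the number of projections that identify all Gaussian mixtures with $k$ components. With a slightly larger set of directions, the embedding can be inverted in polynomial time.

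## 1 Introduction

Point clouds and the neighbourhoods of nodes in a graph are multisets of vectors. Models for such data start with a permutation-invariant map into a Euclidean space. If two inputs have the same image, no later layer can tell them apart, which is why injectivity underlies the expressivity theory of set and graph networks [17, 18]. We study two closely related constructions, both specified by directions $A=(a_1,\dots,a_D)$ in $\mathbb R^d$.

- **Sorting embeddings.** A matrix $X\in\mathbb R^{n\times d}$, whose rows are the points, is mapped to
$$\Phi_A(X)=\big(\mathrm{sort}(Xa_1),\dots,\mathrm{sort}(Xa_D)\big)\in\mathbb R^{n\times D}.$$
We call $\Phi_A$ *injective* if $\Phi_A(X)=\Phi_A(Y)$ forces $X$ and $Y$ to be equal up to a permutation of the rows. Balan, Haghani and Singh [2] proved that $\Phi_A$ is bi-Lipschitz for the optimal matching distance whenever it is injective.

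- **Sliced Wasserstein distances.** Two measures are compared by averaging the Wasserstein distances between their projections on the $a_i$ [13]. This is a metric on a class of measures exactly when the projections determine the measure within the class.

Let $D^*(n,d)$ be the smallest $D$ for which some $\Phi_A$ is injective. Throughout, $d\ge2$ and $\log$ is in base 2. The upper bound $n!(d-1)+1$ of [2] was improved to $2nd+1$ by Dym and Gortler [4]. The best general bounds are due to Dym, Wellershoff, Tsoukanis, Levy and Balan [5]:
$$(d-1)\lfloor\log 2n\rfloor<D^*(n,d)\le (d-1)n+1. \tag{1}$$
In the plane, the upper bound is classical [7, 14], and Matoušek, Přívětivý and Škovroň [11] improved it to $O(\log n\log\log n)$ for generic directions. The authors of [5] leave the exponential gap in (1) open, and ask whether anything like the planar result holds for $d>2$.

Two observations show where the difficulty lies. For one measure fixed in advance, $d+1$ random directions suffice almost surely [15], so the whole cost comes from treating all inputs with the same directions. Also, general position is not enough. The even and the odd vertices of a regular $2n$-gon have the same projection on $n$ different lines.

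We show that the lower bound in (1) has the right order, unless $d$ is very small:
$$D^*(n,d)\le 312\,(d+\log\log 2n)\log 2n. \tag{2}$$
When $d/\log 2n\to\infty$, we also get $D^*(n,d)\le(4+o(1))\,d\log 2n$. Both bounds are achieved by almost every $A$, for instance by Gaussian directions. This has the following consequences.

- For $d\ge\log\log 2n$, the optimal output size of a sorting embedding is $\Theta(nd\log 2n)$. The previous upper bound was of order $n^2d$.
- The same directions determine every probability measure with $n$ atoms and arbitrary weights. Extra directions protect against corrupted projections.
- For $d^2\ge\log\log 2k$, exactly $\Theta(d^2\log 2k)$ projections are needed to identify all mixtures of $k$ Gaussians.
- With $O(d(\log d+\log\log n)\log n)$ directions, the input can be recovered in polynomial time.

Our result does not close the gap when $d=o(\log\log n)$. A factor of order $(\log\log n)/d$ remains there, and for $d=2$ we only recover the order obtained in [11]. We also give no estimate of the bi-Lipschitz distortion.

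## 2 Warm-up: collisions, blocks of directions and sorting

It costs nothing to let the directions come from a parametric family.

**Setting 1.** Let $a:\mathbb R^\ell\to\mathbb R^d$ be a real analytic map whose values span $\mathbb R^d$. The directions are $a_i=a(\theta_i)$ for $i\in[D]$. A property holds *for generic directions* if it holds for Lebesgue-almost every $(\theta_1,\dots,\theta_D)$.

The main case is $a(\theta)=\theta$. Another is $a(\theta)=(1,\theta,\dots,\theta^{d-1})$, which uses one parameter per direction. All our bounds are expressed through
$$\kappa(d,N)=\min\Big\{312\,(d+\log\log N),\ \min_{0<\varepsilon\le1}(1+\varepsilon)\Big(4d+\frac{2\log N}{\varepsilon}\Big)\Big\},\qquad N\ge2 .$$
This quantity is nondecreasing in $N$.

### 2.1 Collisions

**Definition 1.** Let $P\subset\mathbb R^d$ be finite. A *collision* is a pair $(p,i)\in P\times[D]$ such that $\langle a_i,p\rangle=\langle a_i,p'\rangle$ for some $p'\in P\setminus\{p\}$. We write $\mathrm{Coll}(P)$ for the number of collisions.

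**Example 1 (the cube, [5, 11]).** Take any $D\le(d-1)k$ directions and split them into $k$ groups of size at most $d-1$. Choose $v_l$ of norm $3^l$ orthogonal to the $l$-th group. The $N=2^k$ sums $\sum_{l\in I}v_l$, for $I\subset[k]$, are distinct. Adding or removing $l$ from $I$ does not change the projections on the $l$-th group. So every pair $(p,i)$ is a collision, and the sums with $|I|$ even have the same projections as those with $|I|$ odd. Taking $k=\lfloor\log 2n\rfloor$, and padding both multisets with copies of one point, gives the lower bound in (1).

With $D=(d-1)k$, the cube has $(d-1)N\log N$ collisions. Our central result is that no set has many more, however many generic directions there are.

**Theorem 1.** *In Setting 1, for every $D$ and for generic directions, every set $P\subset\mathbb R^d$ of $N\ge2$ points satisfies*
$$\mathrm{Coll}(P)<\kappa(d,N)\,N\log N .$$

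The exceptional set of directions does not depend on $P$ or on $N$.

### 2.2 Blocks of directions

We record collisions in a graph with one colour per direction. A *coloured graph* on a set $W$ of $w\ge2$ points is a tuple $(G_1,\dots,G_D)$ of loopless multigraphs on $W$, each of maximum degree at most 2. For a partition $\mathcal Q$ of $W$, let
$$H(\mathcal Q)=\sum_{T\in\mathcal Q}\frac{|T|}{w}\log\frac w{|T|},\qquad c_i(\mathcal Q)=\frac1w\,\#\{\text{edges of }G_i\text{ between different parts of }\mathcal Q\}.$$
The coloured graph is *$\beta$-expanding* if
$$\sum_{i=1}^Dc_i(\mathcal Q)\ge\beta H(\mathcal Q)\quad\text{for every partition }\mathcal Q. \tag{3}$$
For $S\subset[D]$, let $\mathcal Q\vee S$ be the finest coarsening of $\mathcal Q$ in which every edge with a colour in $S$ lies inside a part. The partition $\{W\}$ is called *trivial*.

**Definition 2.** Let $S_1,\dots,S_K\subset[D]$ be pairwise disjoint. We call these sets *blocks*. A partition $\mathcal Q$ is *closed* if any two points in different parts of $\mathcal Q$ lie in the same part of $\mathcal Q\vee S_j$ for at most $d-1$ indices $j$.

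**Lemma 1.** *If a coloured graph on $w$ points is $\beta$-expanding with $\beta\ge\kappa(d,w)$, then there are blocks for which the trivial partition is the only closed partition.*

To see why this helps, give all the colours of block $j$ the same direction $b_j$, with any $d$ of the $b_j$ linearly independent. Two points connected in block $j$ have the same projection on $b_j$. Once $d$ blocks connect them, they are equal. Identifying them creates new connections in the other blocks, and the process continues. Lemma 1 says that it collapses the whole graph. This is a full-rank statement about a linear system, so it passes from these very special directions to generic ones.

The reduction by linear algebra to graphs of logarithmic density is the strategy of [11]. The new ingredients are the vote in Definition 2 and its analysis by leaving out one block. As in the classical median trick [8], a single block only has to do a constant share of the work. No block needs to connect the graph on its own, and this is why $d$ and $\log\log n$ are added in (2) rather than multiplied.

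### 2.3 Sorting

Put $D_0(n,d)=\kappa(d,2n)\log 2n$.

**Theorem 2.** *In Setting 1, if $D\ge D_0(n,d)$, then $\Phi_A$ is injective on multisets of $n$ points for generic directions. In particular, $D^*(n,d)=\Theta(d\log 2n)$, with absolute constants, whenever $d\ge\log\log 2n$.*

By [2, Theorem 1.2], these embeddings are bi-Lipschitz. They can be evaluated with $O(nD(d+\log n))$ operations. For $D=\lceil D_0\rceil$ this is quasi-linear in $n$, whereas the number of directions in (1) leads to a quadratic cost.

## 3 Weighted measures and other identification tasks

### 3.1 Sliced Wasserstein distances

Write $\nu^{a}$ for the image of a measure $\nu$ under $x\mapsto\langle a,x\rangle$. Theorem 2 is a special case of the next statement.

**Theorem 3.** *In Setting 1, for every $D$ and for generic directions, the following holds for all $n$. If $\nu\ne\tilde\nu$ are probability measures with at most $n$ atoms each, then $\nu^{a_i}=\tilde\nu^{a_i}$ for fewer than $D_0(n,d)$ indices $i$.*

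Suppose $D\ge D_0(n,d)$ directions are drawn once, independently and uniformly on the sphere. Then, almost surely,
$$\Big(\frac1D\sum_{i=1}^D W_2^2(\nu^{a_i},\tilde\nu^{a_i})\Big)^{1/2}$$
is a metric on the probability measures with at most $n$ atoms. For every such target, even one chosen after seeing the directions, the sliced loss has the target as its only zero in this class.

### 3.2 Corrupted projections

**Corollary 1.** *For generic directions, a probability measure with at most $n$ atoms is still determined, within this class, after an adversary replaces up to $(D-D_0(n,d))/2$ of its $D$ projections.*

Indeed, two measures compatible with the same corrupted data share at least $D_0(n,d)$ projections.

### 3.3 Gaussian mixtures

Fraiman, Moreno and Ransford [6] showed that Gaussian mixtures can be distinguished by their projections on a predetermined finite set of lines. For generic lines, the number required is only logarithmic in the number of components.

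**Theorem 4.** *If $D\ge D_0\big(k,d(d+3)/2\big)$, then for almost every $\theta_1,\dots,\theta_D\in\mathbb R^d$, any two mixtures of at most $k$ nondegenerate Gaussians with the same projections on all the $\theta_i$ are equal. If $D\le\big(d(d+1)/2-1\big)\lfloor\log 2k\rfloor$, this fails for every choice of the $\theta_i$.*

## 4 An algorithm to invert the embedding

Suppose we know a small set of candidates that contains the support of $\nu$. By Theorem 1, some candidate is alone on some projection, so its weight can be read off and subtracted. This is the peeling decoder of coding theory [10]. We produce the candidates by recursion on the coordinates, a device known in group testing [12].

Let $n\ge2$. Halve $[d]$ recursively to get a binary tree of depth $\lceil\log d\rceil$ whose leaves are the singletons. Each leaf $\{l\}$ receives the $l$-th coordinate direction. Each internal node $I$ receives $D_I=\lceil\kappa(|I|,n^2)\log n^2\rceil$ generic directions of $\mathbb R^I\subset\mathbb R^d$. Let $\nu_I$ be the marginal of $\nu$ on the coordinates in $I$.

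> **Algorithm 1.**
> *Input:* the projections of $\nu$ on all these directions. *Output:* $\nu$.
>
> The marginals at the leaves are part of the input. Process each internal node $I$ after its children $I'$ and $I''$, as follows.
>
> 1. Set $P=\operatorname{supp}\nu_{I'}\times\operatorname{supp}\nu_{I''}$. Set $\rho_i=\nu^{a_i}$ for each direction $a_i$ of the node $I$.
> 2. While $P\ne\emptyset$:
>    - find $p\in P$ and a direction $a_i$ of the node such that $(p,i)$ is not a collision of $P$;
>    - set $\nu_I(\{p\})=\rho_i(\{\langle a_i,p\rangle\})$;
>    - for every direction $a_j$ of the node, subtract this mass from $\rho_j$ at $\langle a_j,p\rangle$;
>    - delete $p$ from $P$.
>
> Return $\nu_{[d]}$.

**Proposition 1.** *This construction uses $D=O(d(\log d+\log\log n)\log n)$ directions. For almost every choice of them, Algorithm 1 recovers every probability measure with at most $n$ atoms, using $O(Dn(d+n\log n))$ exact arithmetic operations and comparisons.*

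## 5 Conclusion: related work and discussion

Besides [11], two lines of work are close to ours. Passing to a minimal subgraph of logarithmic density, and growing a component by adding random colours, are standard steps in the study of rainbow cycles, where a $\log\log$ factor also appears [1]. Counting collisions also resembles list recovery of random linear codes [3, 9]. As far as we know, those results need a block length that is large in terms of the number of codewords. Here the number of points may be far larger than $D$. Our proofs use no result from these papers.

Three questions remain open.

- **Small dimension.** Is $D^*(n,d)=O(d\log n)$ for all $d$? For $d=2$ this is the gap left by [11].
- **The constant.** For $d\gg\log n$ and $n\to\infty$, the upper and lower bounds differ by a factor $4+o(1)$.
- **Stability.** Our argument is about exact equalities. We do not know whether $O(d\log n)$ directions can give a distortion polynomial in $n$, or whether they can be specified with $O(\log n)$ bits per entry.

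## 6 Proofs

### 6.1 Some facts about partitions

In Sections 6.1 and 6.2 we fix a $\beta$-expanding coloured graph on $W$, with $|W|=w$. Given a *root* $o\in W$, let $Z(\mathcal Q)$ be the complement of the part of $\mathcal Q$ that contains $o$. Put
$$\mu(\mathcal Q)=\frac{|Z(\mathcal Q)|}w,\qquad b_i(\mathcal Q)=\frac1{2w}\,\#\{\text{edges of }G_i\text{ between }Z(\mathcal Q)\text{ and }W\setminus Z(\mathcal Q)\}.$$
The quantities $H$, $c_i$ and $\mu$ cannot increase when $\mathcal Q$ is coarsened. This is false for $b_i$, and item (c) below is the substitute.

**Lemma 2.** *For every partition $\mathcal Q$ and every colour $i$:*

- *(a) $H(\mathcal Q\vee\{i\})\le H(\mathcal Q)-c_i(\mathcal Q)$.*
- *(b) $\mu(\mathcal Q\vee\{i\})\le\mu(\mathcal Q)-b_i(\mathcal Q)$. In particular, $b_i(\mathcal Q)\le\mu(\mathcal Q)$.*
- *(c) If $\mathcal Q'$ is finer than $\mathcal Q$, then $b_i(\mathcal Q)\le b_i(\mathcal Q')+\mu(\mathcal Q')-\mu(\mathcal Q)$.*
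- *(d) If $\mu=\mu(\mathcal Q)>0$, then $\sum_ib_i(\mathcal Q)\ge\frac\beta2\,\mu\log(1/\mu)$.*
- *(e) If $o$ is uniform in $W$, then $\mathbb P(\mu(\mathcal Q)>1/2)\le H(\mathcal Q)$.*

*Proof.* (a) We have $H(\mathcal Q)-H(\mathcal Q\vee\{i\})=\sum_T\frac{|T|}wH_T$. Here $T$ ranges over the parts of $\mathcal Q\vee\{i\}$, and $H_T$ is the entropy of the partition that $\mathcal Q$ induces on $T$. Let $\rho|T|$ be the size of the largest part of $\mathcal Q$ inside $T$.

If $\rho\le1/2$, then $H_T\ge\log(1/\rho)\ge1$. If $\rho>1/2$, then $H_T$ is at least the binary entropy of $\rho$, which is at least $2(1-\rho)$. So $H_T\ge\min\{1,2(1-\rho)\}$.

Since degrees are at most 2, $T$ contains at most $|T|$ edges of $G_i$. At most $2(1-\rho)|T|$ of them have an endpoint outside the largest part. Hence at most $|T|H_T$ of them join different parts of $\mathcal Q$. Every edge of $G_i$ lies in some $T$, so summing over $T$ gives (a).

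(b) Each edge counted in $b_i$ brings its endpoint in $Z(\mathcal Q)$ into the part of the root. Each point lies on at most two such edges.

(c) We have $Z(\mathcal Q)\subset Z(\mathcal Q')$. An edge counted in $b_i(\mathcal Q)$ but not in $b_i(\mathcal Q')$ has an endpoint in $Z(\mathcal Q')\setminus Z(\mathcal Q)$. Again each point lies on at most two such edges.

(d) Apply (3) to the partition $\{Z(\mathcal Q),W\setminus Z(\mathcal Q)\}$.

(e) We have $H(\mathcal Q)=\mathbb E\log\frac1{1-\mu(\mathcal Q)}$. Apply Markov's inequality. ∎

### 6.2 General methodology: proof of Lemma 1

A labelling $z\in\{0,1,\dots,K\}^D$ defines the blocks $S_j=\{i:z_i=j\}$ for $j\in[K]$. The label 0 marks unused colours. We write $z^{i\to j}$ for $z$ with its $i$-th label replaced by $j$.

**The finest closed partition.** The trivial partition is closed. The common refinement of two closed partitions $\mathcal Q$ and $\mathcal Q'$ is also closed. Indeed, two points that it separates are separated by one of them, say $\mathcal Q$, and its join with $S_j$ is finer than $\mathcal Q\vee S_j$. So there is a finest closed partition, which we call $\mathcal Q(z)$. Our goal is to find $z$ for which $\mathcal Q(z)$ is trivial.

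A closed partition stays closed when colours are removed from the blocks. Hence removing colours can only make $\mathcal Q(z)$ finer.

**Leaving out one block.** Let $\mathcal Q^{-j}(z)$ be the finest closed partition for the blocks other than $S_j$, and put
$$\mathcal R_j(z)=\mathcal Q^{-j}(z)\vee S_j .$$
These partitions have three properties.

- **(P1)** Two points separated by $\mathcal Q(z)$ are separated by $\mathcal R_j(z)$ for all but at most $d-1$ indices $j$. This holds because $\mathcal R_j(z)$ is finer than $\mathcal Q(z)\vee S_j$.
- **(P2)** $\mathcal R_j(z^{i\to0})$ is finer than $\mathcal R_j(z)$.
- **(P3)** $\mathcal R_j(z^{i\to j})=\mathcal R_j(z^{i\to0})\vee\{i\}$. This holds because $\mathcal Q^{-j}$ is the same for both labellings.

**Two potentials.** Let $\varphi(x)=1/(2+\ln(1/x))$ on $(0,1]$, with $\varphi(0)=0$. Then
$$\varphi\le\tfrac12,\qquad \varphi'(x)=\frac{\varphi(x)^2}{x},\qquad \varphi''(x)=\frac{\varphi(x)^2\,(2\varphi(x)-1)}{x^2}.$$
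So $\varphi$ is increasing and concave on $[0,1]$, and
$$\varphi'(y)\ge\varphi'(x)/2\qquad\text{for }0<x\le y\le\min\{2x,1\}. \tag{4}$$

For $Kq\le1$, draw the labels independently, with $\mathbb P(z_i=j)=q$ for each $j\in[K]$. Draw the root uniformly and independently of $z$. Define
$$h(K,q)=\mathbb E\,H(\mathcal Q(z)),\qquad f(K,q)=\mathbb E\,\varphi\big(\mu(\mathcal Q(z))\big).$$
If the probabilities of some nonzero labels are raised, the two labellings can be coupled so that the blocks only grow. Then $\mathcal Q(z)$ and all the $\mathcal R_j(z)$ become coarser. In particular, $h(K,q)$ is nonincreasing in $q$.

The first recursion shows that each additional block divides the entropy by a constant.

**Lemma 3.** *For $K\ge2d$ and $0<q\le1/K$,*
$$h(K,q)\le\frac2{\beta q}\,h(K-1,q).$$

*Proof.* Write $\mathcal R=\mathcal R_K$. By (P1), for every colour $i$,
$$\sum_{j=1}^Kc_i(\mathcal R_j(z))\ge(K-d+1)\,c_i(\mathcal Q(z))\ge\frac K2\,c_i(\mathcal Q(z)).$$
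We sum over $i$ and take expectations. Using (3), the symmetry between the blocks, and then (P2),
$$\beta\,h(K,q)\le2\sum_i\mathbb E\,c_i(\mathcal R(z))\le2\sum_i\mathbb E\,c_i(\mathcal R(z^{i\to0})). \tag{5}$$

Now start from $\mathcal Q^{-K}(z)$ and join the colours of $S_K$ one at a time. Just before colour $i$ is joined, the current partition is finer than $\mathcal Q^{-K}(z)\vee(S_K\setminus\{i\})=\mathcal R(z^{i\to0})$. By Lemma 2(a), the entropy then drops by at least $c_i(\mathcal R(z^{i\to0}))$. Entropy is nonnegative, so
$$H(\mathcal Q^{-K}(z))\ge\sum_i\mathbf 1_{z_i=K}\;c_i(\mathcal R(z^{i\to0})).$$
Since $z^{i\to0}$ is independent of $z_i$, taking expectations gives
$$h(K-1,q)\ge q\sum_i\mathbb E\,c_i(\mathcal R(z^{i\to0})).$$
Combine this with (5). ∎

A nontrivial partition can have entropy of order $(\log w)/w$, so Lemma 3 alone requires about $\log w$ additional blocks. The potential $\varphi(\mu)$ is at least of order $1/\log w$ on every nontrivial partition. The next recursion therefore brings this number down to $O(\log\log w)$.

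**Lemma 4.** *For $K\ge4d$, $0<\sigma\le q$ and $Kqe^\sigma\le1$,*
$$f(K,qe^\sigma)\le4e^{-\beta\sigma/12}f(K-1,q)+2h(K-1,q).$$

*Proof.* Write $\mathcal R=\mathcal R_K$ and $U(z)=\varphi(\mu(\mathcal R(z)))$.

*Step 1: the vote.* Let $\mu=\mu(\mathcal Q(z))$. By (P1), every point of $Z(\mathcal Q(z))$ belongs to $Z(\mathcal R_j(z))$ for all but at most $d-1$ indices $j$. So any $2d$ of the numbers $\mu(\mathcal R_j(z))$ add up to at least $(d+1)\mu$. Fewer than $2d$ of them can then be below $\mu/2$, and at least $K/2$ of them are at least $\mu/2$. Since $\varphi(\mu/2)\ge\varphi(\mu)/2$,
$$\varphi\big(\mu(\mathcal Q(z))\big)\le\frac4K\sum_{j=1}^K\varphi\big(\mu(\mathcal R_j(z))\big). \tag{6}$$

*Step 2: an interpolation.* For $t\in[0,\sigma]$, let $\mathbb E_t$ refer to a uniform root and to independent labels with
$$\mathbb P_t(z_i=j)=qe^t\quad(1\le j<K),\qquad\mathbb P_t(z_i=K)=t .$$
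Put $F(t)=\mathbb E_tU$. At $t=0$ the last block is empty, so $F(0)=f(K-1,q)$. At $t=\sigma$, raising the probability of the label $K$ from $\sigma$ to $qe^\sigma$ can only lower the mean of $U$. By (6) and symmetry,
$$f(K,qe^\sigma)\le4F(\sigma). \tag{7}$$

Let $\Delta_{i,j}=U(z^{i\to0})-U(z^{i\to j})$. It is nonnegative by (P2), and it does not depend on $z_i$. Differentiating the product measure gives
$$-F'(t)=\sum_i\mathbb E_t\Big[\Delta_{i,K}+qe^t\sum_{j=1}^{K-1}\Delta_{i,j}\Big]=\sum_i\mathbb E_t\Big[\Delta_{i,K}+\sum_{j=1}^{K-1}\mathbf 1_{z_i=j}\,\Delta_{i,j}\Big]. \tag{8}$$

*Step 3: every colour contributes, whether or not it is already used.* Let
$$g_i(z)=\varphi'\big(\mu(\mathcal R(z))\big)\,b_i(\mathcal R(z)),$$
with $g_i(z)=0$ when $\mu(\mathcal R(z))=0$. We claim that
$$\tfrac12\,g_i(z)\le\Delta_{i,K}+\sum_{j=1}^{K-1}\mathbf 1_{z_i=j}\,\Delta_{i,j}. \tag{9}$$

By (P3), Lemma 2(b) and concavity,
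$$\Delta_{i,K}\ge g_i(z^{i\to0}). \tag{10}$$
This proves (9) when $z_i=0$. When $z_i=K$, every edge of colour $i$ lies inside a part of $\mathcal R(z)$, so $g_i(z)=0$.

Suppose now that $z_i=j$ with $1\le j<K$. Put $x=\mu(\mathcal R(z))$ and $y=\mu(\mathcal R(z^{i\to0}))\ge x$, so that $\Delta_{i,j}=\varphi(y)-\varphi(x)$. We may assume $x>0$.

If $y\le2x$, then (10), concavity, Lemma 2(c) and (4) give
$$\Delta_{i,K}+\Delta_{i,j}\ge\varphi'(y)\big[b_i(\mathcal R(z^{i\to0}))+y-x\big]\ge\tfrac12\varphi'(x)\,b_i(\mathcal R(z)).$$
If $y>2x$, then concavity, (4) and Lemma 2(b) give
$$\Delta_{i,j}\ge\varphi(2x)-\varphi(x)\ge x\,\varphi'(2x)\ge\tfrac12\varphi'(x)\,b_i(\mathcal R(z)).$$
This proves (9).

*Step 4: a differential inequality.* Let $x=\mu(\mathcal R(z))$. If $0<x\le1/2$, then $\varphi(x)\log(1/x)\ge1/(2+\ln2)\ge1/3$, and Lemma 2(d) gives
$$\sum_ig_i(z)\ge\frac\beta2\,\varphi(x)^2\log(1/x)\ge\frac\beta6\,\varphi(x).$$
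Since $\varphi\le1/2$, in all cases
$$\sum_ig_i(z)\ge\frac\beta6\Big(U(z)-\tfrac12\mathbf 1_{x>1/2}\Big).$$
Put $h=h(K-1,q)$. By Lemma 2(e),
$$\mathbb P_t(x>1/2)\le\mathbb E_tH(\mathcal R(z))\le\mathbb E_tH(\mathcal Q^{-K}(z))=h(K-1,qe^t)\le h .$$
Together with (8) and (9), this yields $F'(t)\le-\frac\beta{12}\big(F(t)-h/2\big)$. Hence
$$F(\sigma)\le e^{-\beta\sigma/12}F(0)+h/2,$$
and (7) finishes the proof. ∎

*Proof of Lemma 1.* Put $L=\log w\ge1$. We treat the two terms in the definition of $\kappa(d,w)$ in turn.

**First case: $\beta\ge(1+\varepsilon)(4d+2L/\varepsilon)$ for some $\varepsilon\in(0,1]$.** Let $r=\lfloor L/\varepsilon\rfloor$, $K_1=2d+r$ and $q=1/K_1$. Then $\beta q\ge2(1+\varepsilon)$. Apply Lemma 3 for $K=2d,\dots,K_1$. Since $H\le L$ and $1+\varepsilon\ge2^\varepsilon$,
$$h(K_1,q)\le L\,2^{-\varepsilon(r+1)}<L/w .$$
A nontrivial partition has a part of relative size in $[1/w,1/2]$. Its entropy is then at least the binary entropy of $1/w$, which is at least $L/w$. So $\mathcal Q(z)$ is trivial for some $z$.

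**Second case: $\beta\ge312(d+\log L)$.** Let
$$K_1=4d+3+\lceil2\log L\rceil,\qquad\sigma=\frac1{2K_1},\qquad q_K=\sigma e^{K\sigma}.$$
Since $d\ge2$, we have $K_1\le6(d+\log L)$, so $\beta\sigma\ge26$. For $K\le K_1$ we also have $q_K\ge\sigma$ and $Kq_K\le e^{1/2}/2<1$.

Write $h_K=h(K,q_K)$ and $f_K=f(K,q_K)$. For $4d\le K\le K_1$, Lemmas 3 and 4 give
$$h_K\le\frac{h(K-1,q_K)}{13}\le\frac{h_{K-1}}{13},\qquad f_K\le4e^{-13/6}f_{K-1}+2h_{K-1}\le\frac{f_{K-1}}2+2h_{K-1}.$$
Therefore
$$f_K+5h_K\le\tfrac12\,(f_{K-1}+5h_{K-1}).$$
We start from $f_{4d-1}+5h_{4d-1}\le\frac12+5L\le5.5L$ and apply this inequality $4+\lceil2\log L\rceil$ times. We obtain
$$f_{K_1}\le\frac{5.5L}{16L^2}<\frac1{2.7L}\le\frac1{2+L\ln2}=\varphi(1/w).$$
A nontrivial partition has $\mu\ge1/w$ for every root. So $\mathcal Q(z)$ is trivial for some $z$. ∎

### 6.3 Proof of Theorem 1

**The exceptional set.** To a coloured graph on $W=[w]$ we attach the following linear system in the unknowns $x=(x_u)_{u\in W}\in(\mathbb R^d)^W$:
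$$\langle a(\theta_i),x_u-x_v\rangle=0\qquad\text{for every }i\in[D]\text{ and every edge }uv\text{ of }G_i. \tag{11}$$
Constant families $x$ are always solutions. They are the only solutions exactly when the system has rank $d(w-1)$. Call the graph *rigid* if this happens for at least one $\theta=(\theta_1,\dots,\theta_D)$.

For a rigid graph, some minor of order $d(w-1)$ is a real analytic function of $\theta$ that is not identically zero. Its zero set is Lebesgue-null. There are countably many coloured graphs. So, outside a single null set of $\theta$, the system (11) has only constant solutions for every rigid graph. We fix such a $\theta$.

**Expanding graphs are rigid.** Consider a $\beta$-expanding coloured graph with $\beta\ge\kappa(d,w)$, and take the blocks $S_1,\dots,S_K$ given by Lemma 1. There exist $\tau_1,\dots,\tau_K$ such that any $d$ of the vectors $a(\tau_j)$ are linearly independent. Indeed, each of the finitely many determinants involved is analytic, and it is not identically zero because the values of $a$ span $\mathbb R^d$.

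Give the parameter $\tau_j$ to every colour of $S_j$, and arbitrary parameters to the unused colours. Let $x$ solve (11) for these parameters, and let $\mathcal Q$ be the partition of $W$ into level sets of $x$. The function $u\mapsto\langle a(\tau_j),x_u\rangle$ is constant on each part of $\mathcal Q\vee S_j$. If $u$ and $v$ share a part of $\mathcal Q\vee S_j$ for $d$ indices $j$, then $x_u-x_v$ is orthogonal to a basis, so $x_u=x_v$. Thus $\mathcal Q$ is closed. By Lemma 1 it is trivial, so $x$ is constant and the graph is rigid.

**Conclusion.** Suppose that a set $P$ of $N\ge2$ points has $\mathrm{Coll}(P)\ge\beta N\log N$, where $\beta=\kappa(d,N)$. For each $i$, build $G_i$ by placing a cycle through every level set of $\langle a_i,\cdot\rangle$ in $P$ that has at least two points. A cycle on two points is a double edge. The total number of edges is $\mathrm{Coll}(P)$.

Let $e(T)$ be the number of edges, of all colours, with both endpoints in $T$. Among the subsets of $P$ with at least two points that satisfy $e(T)\ge\beta|T|\log|T|$, choose one, $W$, that is minimal for inclusion. Put $w=|W|$. Every nonempty proper subset $T$ of $W$ has $e(T)\le\beta|T|\log|T|$. So, in the coloured graph induced on $W$, every nontrivial partition $\mathcal Q$ satisfies
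$$w\sum_ic_i(\mathcal Q)=e(W)-\sum_{T\in\mathcal Q}e(T)\ge\beta\Big(w\log w-\sum_{T\in\mathcal Q}|T|\log|T|\Big)=\beta\,w\,H(\mathcal Q).$$
The induced graph is therefore $\beta$-expanding. Since $\beta\ge\kappa(d,w)$, it is rigid. But $x_u=u$ is a nonconstant solution of (11) for our fixed $\theta$. This is a contradiction. ∎

### 6.4 Proofs of Theorems 2, 3 and 4

*Proof of Theorem 3.* Take directions for which the conclusion of Theorem 1 holds. Let $P$ be the support of $\nu-\tilde\nu$, and let $N=|P|$. This signed measure is nonzero and has total mass zero, so $2\le N\le2n$.

If $\nu^{a_i}=\tilde\nu^{a_i}$, the mass of each $p\in P$ must be cancelled by other points of $P$ with the same projection. So $(p,i)$ is a collision for every $p\in P$. If this happens for $m$ indices $i$, then
$$mN\le\mathrm{Coll}(P)<\kappa(d,N)\,N\log N .$$
Hence $m<D_0(n,d)$. ∎

*Proof of Theorem 2.* Apply Theorem 3 to the empirical measures of the two multisets. This gives injectivity and $D^*(n,d)\le\lceil D_0(n,d)\rceil$. The matching lower bound is Example 1.

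The rounding does not affect (2). The second case of Lemma 1 only uses $\beta\ge52K_1$, and $52K_1\le312(d+\log L)-1$. So the same proof works with the first term of $\kappa$ lowered by 1, which lowers the corresponding threshold by $\log 2n\ge1$. ∎

*Proof of Theorem 4.* We view a mixing measure as a measure on pairs $(m,\Sigma)\in\mathbb R^d\times\mathrm{Sym}_d$, a space of dimension $d(d+3)/2$. Put $a(\theta)=(\theta,\theta\theta^\top)$, so that
$$\langle a(\theta),(m,\Sigma)\rangle=\langle\theta,m\rangle+\theta^\top\Sigma\theta .$$
This expression vanishes for all $\theta$ only if $(m,\Sigma)=0$. So the values of $a$ span the space, and we are in Setting 1.

The projection of a mixture on $\theta\ne0$ is a mixture of the laws $\mathcal N(\langle\theta,m\rangle,\theta^\top\Sigma\theta)$. A finite mixture of univariate Gaussians determines its mixing measure on the pairs (mean, variance) [16]. Hence the projection determines the image of the original mixing measure under $\langle a(\theta),\cdot\rangle$. By Theorem 3, two mixtures with the same $D$ generic projections have the same mixing measure. In particular, distinct mixing measures give distinct mixtures.

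For the second statement, apply Example 1 in $\mathrm{Sym}_d$ to the directions $\theta_i\theta_i^\top$, with $\lfloor\log2k\rfloor$ groups. It gives two distinct uniform measures, each on at most $k$ matrices, under which $\theta_i^\top V\theta_i$ has the same law for every $i$. For small $\eta>0$, all the matrices $I+\eta V$ involved are positive definite. The two corresponding mixtures of the laws $\mathcal N(0,I+\eta V)$ are distinct and have the same projections on all the $\theta_i$. ∎

### 6.5 Proof of Proposition 1

The tree has $d-1$ internal nodes, and their sizes add up to at most $d\lceil\log d\rceil$. Since $D_I\le1+624\,(|I|+1+\log\log n)\log n$, the bound on $D$ follows.

Assume that the conclusion of Theorem 1 holds in $\mathbb R^I$ at every internal node $I$. This is true for almost every choice of the directions. Suppose that $\nu_{I'}$ and $\nu_{I''}$ have been computed correctly. The initial set $P$ then contains the support of $\nu_I$ and has at most $n^2$ points.

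The loop maintains the following invariant: each $\rho_i$ is the projection on $a_i$ of the restriction of $\nu_I$ to the current set $P$. If $|P|=1$, there is no collision. If $|P|\ge2$, Theorem 1 gives
$$\mathrm{Coll}(P)<\kappa(|I|,|P|)\,|P|\log|P|\le D_I|P|.$$
In both cases some pair $(p,i)$ is not a collision. For this pair, $\rho_i(\{\langle a_i,p\rangle\})=\nu_I(\{p\})$, and the update preserves the invariant. So $\nu_I$ is computed correctly, and by induction so is $\nu$.

For the running time, the inner product of $a_i$ with a candidate is the sum of two terms, one for each child. All these inner products can therefore be computed with $O(D_I(n|I|+n^2))$ operations. Sorting them into level sets, and matching the level sets with the atoms of the $\rho_i$, costs $O(D_In^2\log n)$. We store the level sets as doubly linked lists and maintain a list of those of size one. Each pass through the loop then costs $O(D_I)$. Summing over the nodes gives the stated bound. ∎
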